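# Optimal Eigenvector Estimation and Support Recovery in PCA with Incomplete Data of Arbitrary Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study principal component analysis (PCA) of a symmetric matrix of arbitrary rank whose entries are observed, with noise, independently with probability $p$. For incoherent matrices with any given limiting spectrum, we determine the minimax squared correlation with the leading eigenvector exactly, and we approach it in polynomial time. It is positive if and only if $p$ exceeds an explicit threshold $p_c$. Filling the missing entries with zeros reaches this threshold only when the spectrum is semicircular. If the leading eigenvector is sparse and its nonzero entries exceed $d^{-1/2}$ by a polynomial factor, our algorithm recovers its support exactly for every $p>p_c$. The lower bound holds for all estimators and includes the noiseless case.

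## 1 Introduction

PCA summarizes a symmetric matrix by its leading eigenvector. Sparse PCA also asks which variables that eigenvector uses. In applications such as gene expression analysis, both questions must be answered from a matrix with many missing entries.

Lee, Song and Honorio [1] studied this problem without assuming that the true matrix $M^*$ has low rank. They required a sparse leading eigenvector and a spectral gap, and gave sufficient conditions for a semidefinite program, run on the zero-filled matrix, to recover the support. They later treated deterministic missing patterns [2], and avoided imputation there because its guarantees rest on low rank.

Dropping the low-rank assumption changes the problem. With complete data, the other eigenvectors do not interfere with the leading one. Once entries are deleted, the rest of the spectrum acts as noise, even if every observed entry is exact. It is then natural to ask how many entries are really needed, and whether imputation can help.

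Earlier sharp results do not answer these questions. Thresholds of Baik–Ben Arous–Péché type [3] are known for low-rank matrices under entrywise channels or sparse sampling [4, 5]. They have also been studied for a completely observed spike in rotationally invariant noise [6–9]. Another line of work estimates a whole matrix of extensive rank, either from dense linear measurements [10, 11] or from entrywise non-Gaussian observations, including missing entries [12, 13]. Such results do not determine a single eigenvector, which contributes a vanishing fraction of the Frobenius norm.

We answer both questions. Let $\mu$ be the limiting eigenvalue distribution of $M^*$, $\lambda$ its leading eigenvalue, and $\sigma^2/d$ the noise variance. Let $\Phi(t)$ be the free Fisher information of $\mu$ after free convolution with a semicircle law of variance $t$. Put

$$
t_*=\inf\{t>\sigma^2:(t-\sigma^2)\Phi(t)\ge 1-p\},\qquad
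t_c=\Big(\int\frac{\mu(dx)}{(\lambda-x)^2}\Big)^{-1}. \tag{1}
$$

We prove that the minimax squared correlation, and the threshold above which it is positive, are

$$
q_*=\Big(1-\frac{t_*}{t_c}\Big)_+,\qquad p_c=1-(t_c-\sigma^2)\Phi(t_c). \tag{2}
$$

Several ingredients are borrowed. Our imputation step follows the divergence-free principle of orthogonal approximate message passing [14, 15]; see [12, 13] for related work at extensive rank. The equation defining $t_*$ appears in [10, 11] for dense measurements. The diagram counting is in the spirit of [16, 17], and the last step of the algorithm is iterative thresholding [18]. Our contributions are the analysis at the resolution of one eigenvector for deterministic matrices, the matching lower bound, and exact support recovery down to $p_c$.

Section 3 states the results, and Section 4 evaluates them on an example. All proofs are in the appendices.

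## 2 Preliminaries

### 2.1 Notation

We write $\|X\|$ for the spectral norm, $\|X\|_{\max}$ for the largest absolute entry, $\circ$ for the entrywise product, and $\tau(X)=d^{-1}\operatorname{tr}X$. Limits are taken as $d\to\infty$, in probability for random quantities.

We write $a\prec b$, or $a=O_\prec(b)$, if $\mathbb P(|a|>d^\epsilon b)\le d^{-D}$ for all fixed $\epsilon,D>0$ and large $d$. Such bounds are uniform over indices and deterministic unit vectors. The spectral measure of a unit vector $x$ under $Z$ is the measure whose moments are $x^\top Z^kx$.

For a compactly supported probability measure $\mu$, let $\mu_t$ be its free convolution with the centered semicircle law of variance $t$, with $\mu_0=\mu$. For $t>0$ it has a density $\rho_t$. Define

$$
G_t(z)=\int\frac{\mu_t(dx)}{z-x},\qquad \Phi(t)=\frac{4\pi^2}{3}\int\rho_t^3,\qquad
\operatorname{div}_\nu(h)=\iint\frac{h(x)-h(y)}{x-y}\,\nu(dx)\nu(dy).
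$$

### 2.2 Model

Fix $\mu$, a number $\lambda>\max\operatorname{supp}\mu$, and $\gamma>0$. The class $\mathcal C=\mathcal C(\mu,\lambda,\gamma)$ consists of the sequences of deterministic symmetric matrices $M^*\in\mathbb R^{d\times d}$ with the following properties.

- **(A1) Spectrum.** The empirical eigenvalue distribution converges to $\mu$, and $\limsup\|M^*\|\le1/\gamma$.
- **(A2) Spectral gap.** $\lambda_1(M^*)\to\lambda$ and $\limsup\lambda_2(M^*)\le\lambda-\gamma$.
- **(A3) Incoherence.** For each fixed $k$, $\|(M^*)^k-\tau((M^*)^k)I\|_{\max}\prec d^{-1/2}$.

Let $u_1$ be the leading unit eigenvector, $J=\operatorname{supp}(u_1)$ and $s=|J|$. Adding a multiple of $I$ changes neither the eigenvectors nor the off-diagonal entries, so we take $\mu$ to have mean zero.

**Incomplete and noisy observation.** Fix $p\in(0,1)$ and $\sigma\ge0$ with $\operatorname{Var}(\mu)+\sigma^2>0$. For $i\le j$, let $\delta_{ij}=\delta_{ji}$ be independent $\mathrm{Ber}(p)$ variables. We observe the mask $\Omega=\{(i,j):\delta_{ij}=1\}$ and

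$$
M_{ij}=\delta_{ij}\,(M^*_{ij}+\sigma N_{ij}).
$$

Here $N$ is a Wigner matrix independent of $\Omega$. That is, the variables $\sqrt d\,N_{ij}$, $i\le j$, are independent, centered and sub-Gaussian. They have one fixed law of variance 1 off the diagonal and another fixed law on it. *Gaussian noise* means that $N$ is a GOE matrix.

## 3 Main Results

The algorithm has three steps and ignores the diagonal of $M$. To *split* $\Omega$ means to generate independent Bernoulli masks with union $\Omega$ and prescribed rates satisfying $\prod_j(1-p_j)=1-p$. This is done by sampling their conditional law given $\Omega$. Put $b=1/\gamma+2\sigma+2$.

**Step 1 (imputation from a mask $\delta$ of rate $p$).** Fix integers $n,T\ge1$ and set $F_0=0$. For $k=1,\dots,T$, let $Z_k$ have zero diagonal and off-diagonal entries

$$
(Z_k)_{ij}=(F_{k-1})_{ij}+\frac{\delta_{ij}}{p}\,(M-F_{k-1})_{ij},\qquad\text{and set}\quad F_k=Z_k-h_k(Z_k).
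$$

The polynomial $h_k$ minimizes $\tau(h(Z_k)^2)$ subject to $\deg h\le n$ and $\operatorname{div}_\nu(h)=1$, where $\nu$ is the empirical eigenvalue distribution of $Z_k$. The output is $Z=Z_T$. For $T=1$ this is the rescaled *zero-filled matrix*.

**Step 2 (eigenvector).** Split $\Omega$ into $\Omega_0$, of rate $p_0$ slightly below $p$, and $\Omega_1,\dots,\Omega_\ell$, of equal rates. Run Step 1 on $\Omega_0$ with rate $p_0$. Let $\Pi$ project onto the eigenvectors of $Z$ with eigenvalue above a level $z_0$. Let $C_j$ be $bI$ plus the zero-filled matrix of $\Omega_j$. Output the leading left singular vector $\hat u$ of $\Pi C_1\cdots C_\ell\Pi$.

**Step 3 (support).** Fix $\alpha>0$. Let $\mathcal T$ be the continuous odd function that vanishes for $|x|\le d^{-1/2+\alpha/3}$, equals $x$ for $|x|\ge d^{-1/2+2\alpha/3}$, and is linear in between. Split $\Omega$ anew into $L=\lceil\log^2d\rceil$ masks of equal rates, and form $C_1,\dots,C_L$ as above. Compute unit vectors $x_0\propto\mathcal T(\hat u)$ and $x_k\propto\mathcal T(C_kx_{k-1})$, applying $\mathcal T$ entrywise. Output $\hat J=\operatorname{supp}(x_L)$.

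The cost is dominated by a constant number of matrix products and spectral decompositions.

**Theorem 1.** *For every $\epsilon>0$, there are constants $n,T,\ell,p_0,z_0$, depending only on $(\mu,\lambda,\gamma,\sigma,p,\epsilon)$, such that for every $M^*\in\mathcal C$,*

$$
\mathbb P\big(\langle\hat u,u_1\rangle^2\ge q_*-\epsilon\big)\to1 .
$$

**Theorem 2.** *Suppose that $\mathcal C$ is nonempty and that the noise is Gaussian or $\sigma=0$. Let $\tilde u$ be any sequence of unit-vector estimators, with unlimited computation and knowledge of all model parameters. Then there is $M^*\in\mathcal C$ such that*

$$
\limsup_{d\to\infty}\mathbb E\langle\tilde u,u_1\rangle^2\le q_* .
$$

**Theorem 3.** *Suppose that $p>p_c$, $M^*\in\mathcal C$ and $\min_{i\in J}|u_{1,i}|\ge d^{-1/2+\alpha}$. Take $\hat u$ from Theorem 1 with $\epsilon=q_*/2$. Then $\mathbb P(\hat J=J)\to1$.*

By Lemma 1 below, $(t-\sigma^2)\Phi(t)$ is continuous and strictly increasing for $t>\sigma^2$. Hence $q_*>0$ exactly when $p>p_c$.

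For Theorem 1, we show that $Z$ acts on any fixed vector like $M^*$ plus Wigner noise of variance close to $t_*$. For Theorem 2, we plant a Gaussian spike and integrate by parts under its posterior. The resulting identity involves only the score of the model *without* the spike. That score is independent of the spike, so an approximation in normalized Frobenius norm is enough. In this way an entropy calculation at scale $d^2$ controls a single eigenvector.

To interpret the theorems, we consider two scenarios: (s1) the missing entries are filled with zeros, and (s2) the observations are noiseless.

**Corollary 1.** *Let $t_1=(\sigma^2+(1-p)\operatorname{Var}\mu)/p$. For $M^*\in\mathcal C$, every eigenvector of the zero-filled matrix has squared correlation at most $(1-t_1/t_c)_++o(1)$ with $u_1$. Moreover, $t_*<t_1$ unless $\mu$ is a semicircle law or a point mass, in which case $t_*=t_1$.*

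**Corollary 2.** *Let $\sigma=0$ and $a(\mu)=\sum_x\mu(\{x\})^2$. Then $p_c<1-a(\mu)$, however small the spectral gap is. Moreover, $q_*=1$ if and only if $p\ge1-a(\mu)$.*

**Conditions on the true matrix.** No rank condition or randomness is needed. The blocks $M^*_{J^c,J}$ and $M^*_{J^c,J^c}$ need not be small compared with the gap. If the other eigenvectors are generic, (A3) holds whenever $\|u_1\|_\infty\prec d^{-1/4}$ (Appendix A). For nonzero entries of comparable size, Theorem 3 therefore covers $\sqrt d\le s\le d^{1-\epsilon}$. In this range, the entries of the spike are no larger in order than those of the rest of the matrix.

**Conditions on $p$.** Take such a generic matrix with $\operatorname{Var}\mu>0$, so that $\|M^*_{J^c,J}\|_F^2$ has order $s$. The first two conditions of Theorem 1 in [1] force the penalty parameter to lie between constant multiples of $\sqrt{p(1-p)s}$ and $ps^{-3/2}$. This gives $1-p=O(s^{-4})$, which allows only a bounded expected number of missing entries. Theorem 3 allows any missing fraction below $1-p_c$. The result of [1] also applies to coherent matrices outside $\mathcal C$.

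**Scope of the lower bound.** The hard matrices in Theorem 2 have a dense leading eigenvector. For sparse eigenvectors, we prove that $p>p_c$ is sufficient and do not claim that it is necessary.

## 4 Numerical Illustration

We evaluate the formulas directly; no simulation is involved. Let $\sigma=0$ and $\mu=\frac12(\delta_{-1}+\delta_1)$, so that $M^*$ has asymptotically full rank. Then $t_c=(\lambda^2-1)^2/(\lambda^2+1)$, and PCA on the zero-filled matrix needs $p>1/(1+t_c)$.

| $\lambda$ | 1.1 | 1.25 | 1.5 |
|---|---|---|---|
| Threshold for zero filling | 0.980 | 0.890 | 0.675 |

Corollary 2 gives $p_c<1/2$ in every case. For example, at $\lambda=1.1$ and $p=0.5$, every eigenvector of the zero-filled matrix is asymptotically orthogonal to $u_1$, whereas $q_*=1$.

## 5 Concluding Remarks

For the leading eigenvector of an incoherent matrix, missing entries and Gaussian noise together cost exactly as much as Gaussian noise of variance $t_*/d$ on complete data. An efficient algorithm approaches this limit, and it recovers a sparse support whenever the limit is nontrivial. It remains open whether $p_c$ is also a computational barrier for sparse eigenvectors with $s\gg\sqrt d$.

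## Appendix A. Examples of Incoherent Matrices

If $O$ is Haar orthogonal and $X$ is fixed, concentration on the orthogonal group gives

$$
\mathbb P\big(|(OXO^\top-\tau(X)I)_{ij}|>y\|X\|\big)\le Ce^{-cdy^2}. \tag{3}
$$

Fix $u_1$ with $\|u_1\|_\infty\prec d^{-1/4}$ and any bounded eigenvalues. Draw the other eigenvectors uniformly in $u_1^\perp$. The same concentration within $u_1^\perp$ gives

$$
(M^*)^k=\lambda_1^ku_1u_1^\top+m_k(I-u_1u_1^\top)+O_\prec(d^{-1/2})
$$

entrywise, where $m_k$ is the $k$th moment of the other eigenvalues. Thus (A3) holds almost surely.

For a deterministic example, let $H$ be the normalized Walsh–Hadamard matrix on $\mathbb F_2^{2m}$. Let $u_1$ be the normalized indicator of $\{(x,x)\}$. Then $H^2=I$ and $Hu_1=u_1$, so $H+(\lambda-1)u_1u_1^\top$ satisfies (A3).

## Appendix B. Proof of Theorem 1

Let $\mathfrak s_1,\mathfrak s_2$ be a semicircular family with covariance $(r_{ab})$, free from the matrices under discussion. Let $\mathfrak s$ denote a semicircular element of variance 1.

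For a product of matrices and semicircular elements, $\mathcal E$ denotes the free conditional expectation onto the matrices. It is the sum, over noncrossing pairings, of the expression obtained by repeatedly replacing an innermost pair $\mathfrak s_aX\mathfrak s_b$ by $r_{ab}\tau(X)$. We use three published facts.

**Fact 1** [19]. For a Wigner matrix $N$, deterministic matrices $K_j$ of bounded norm, and deterministic unit vectors $x,y$,

$$
x^\top K_0NK_1\cdots NK_my=x^\top\mathcal E[K_0\mathfrak sK_1\cdots\mathfrak sK_m]y+O_\prec(d^{-1/2}).
$$

**Fact 2** ([20] after truncation, with the formulas of Lehner and Pisier recalled in [21]). Let $H$ be symmetric with independent centered entries on and above the diagonal. Suppose their sub-Gaussian norms are $\prec d^{-1/2}$ and $\max_i\sum_j\mathbb EH_{ij}^2=O(1)$. For deterministic $X_0=X_0^\top$, $U$, $V$ of bounded norm and deterministic positive definite $K$, with probability tending to one,

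$$
\lambda_1(X_0+H)\le\lambda_1(X_0+K^{-1}+\mathbb E[HKH])+o(1),
$$

$$
\|Y\|\le\|\mathbb EYY^\top\|^{1/2}+\|\mathbb EY^\top Y\|^{1/2}+o(1),\qquad Y=UHV .
$$

**Fact 3** [22, 23]. For $t>0$, $G_t$ extends to a bounded function on the closed upper half-plane, jointly continuous in $(z,t)$. The map $\omega_t(z)=z-tG_t(z)$ is a homeomorphism onto

$$
\Big\{\omega:\operatorname{Im}\omega\ge0,\ t\int|\omega-x|^{-2}\mu(dx)\le1\Big\},
$$

with inverse $\Gamma_t(\omega)=\omega+tG_0(\omega)$. The function $\zeta_t=2\operatorname{Re}G_t$ on $\mathbb R$ satisfies, for smooth $h$,

$$
\int\zeta_th\,d\mu_t=\operatorname{div}_{\mu_t}(h),\qquad \int\zeta_t^2\,d\mu_t=\Phi(t).
$$

By the free Stam and Cramér–Rao inequalities, $1/\Phi(t)-t$ is nondecreasing and lies in $[0,\operatorname{Var}\mu]$. It equals $\operatorname{Var}\mu$ exactly when $\mu_t$ is semicircular.

The next four statements are proved in Appendix F. The location and mass of the atom in Lemma 2 are the familiar ones for deformed Wigner matrices; see [24].

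**Lemma 1.** *If $\mu$ is not a point mass, then $t\Phi(t)$ is continuous and strictly increasing on $(0,\infty)$, and tends to 1 as $t\to\infty$.*

**Lemma 2.** *For $t>0$, let $\varpi_t$ have Stieltjes transform $1/(\omega_t(z)-\lambda)$. If $a$ has law $\mu$ and $f$ is a polynomial, then the polynomial $\mathcal E[f(a+\sqrt t\,\mathfrak s)]$ in $a$ takes the value $\int f\,d\varpi_t$ at $\lambda$. The measure $\varpi_t$ is absolutely continuous with respect to $\mu_t$, apart from an atom of mass $(1-t/t_c)_+$ at $\Gamma_t(\lambda)$. If $t<t_c$, then $\Gamma_t(\lambda)>\max\operatorname{supp}\mu_t$.*

Call a pair $(A_1,A_2)$ of deterministic symmetric matrix sequences *regular* if their norms are bounded and, for every word $X$ in them, $\tau(X)$ converges and $\|X-\tau(X)I\|_{\max}\prec d^{-1/2}$. We also apply results about regular pairs conditionally to random pairs that are almost surely regular and independent of the masks.

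The *centered mask* is $\xi_{ij}=\delta_{ij}/p-1$ for $i\ne j$, with $\xi_{ii}=0$. Its off-diagonal variance is $\kappa=(1-p)/p$. An *elementary matrix* is obtained from $I,A_1,A_2$ by a fixed sequence of matrix products and entrywise products with centered masks. Finitely many independent masks of fixed rates are allowed, and each may be reused. A *walk matrix* is a finite linear combination of elementary matrices with bounded deterministic coefficients.

**Lemma 3.** *For each elementary matrix $X$ there is a noncommutative polynomial $P_X$ such that, for every regular pair,*

$$
x^\top Xy=x^\top P_X(A_1,A_2)y+O_\prec(d^{-1/2}).
$$

*The coefficients of $P_X$ are fixed polynomials in the normalized traces of words in $A_1,A_2$. In particular, every walk matrix satisfies $\|X-\mathbb E\tau(X)I\|_{\max}\prec d^{-1/2}$.*

Write $r(p,\varsigma)=\inf\{r>0:r\Phi(\varsigma+r)\ge1-p\}$, so that $t_*=\sigma^2+r(p,\sigma^2)$. By Lemma 1 applied to $\mu_\varsigma$, this function is continuous wherever $\mu_\varsigma$ is not a point mass.

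**Proposition 1.** *Let $(A_1,A_2)$ be regular, with limiting laws of mean zero and positive variance. Run Step 1 on both matrices with the same mask, and write the outputs as $A_a+W_a$.*

*(a) There is a covariance $(r_{ab})$, depending only on $p,n,T$ and the limiting traces of words, with the following property. For every noncommutative polynomial $Q$ and every deterministic $K$ of bounded nuclear norm,*

$$
\operatorname{tr}\Big(K\big(Q(A_1,A_2,W_1,W_2)-\mathcal E\,Q(A_1,A_2,\mathfrak s_1,\mathfrak s_2)\big)\Big)\to0 .
$$

*(b) Suppose $A_1$ has limiting law $\mu_\varsigma$. Then $r_{11}>0$, and $r_{11}=\kappa\operatorname{Var}\mu_\varsigma$ when $T=1$. Moreover, $r_{11}\to r(p,\varsigma)$ as $n\to\infty$ and then $T\to\infty$.*

*(c) In the run on $A_1$, we have $d^{-1}\sum_{i\ne j}(1-\delta_{ij})(A_1-F_{T-1})_{ij}^2\to p\,r_{11}$.*

We now prove the theorem. Let $A$ be $M^*+\sigma N$ with its diagonal removed. By Fact 1, $A$ is almost surely regular with law $\mu_{\sigma^2}$. Proposition 1, Fact 1 and Lemma 2 show that

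$$
\text{the spectral measure of }u_1\text{ under }Z\text{ converges to }\varpi_t,\qquad t=\sigma^2+r_{11}. \tag{4}
$$

All limiting measures have compact support, and all moments converge. We may therefore pass from polynomials to bounded functions that are continuous near the support, by $L^2$ approximation.

Assume $q_*>0$, since otherwise there is nothing to prove. Choose $p_0,T,n$ so that the variance $t$ produced from $\Omega_0$ satisfies $t<t_c$ and $1-t/t_c>q_*-\epsilon/2$. Choose $z_0$ strictly between $\max\operatorname{supp}\mu_t$ and $\Gamma_t(\lambda)$.

**The leading eigenvector of $A$.** Put $\lambda_A=\Gamma_{\sigma^2}(\lambda)$ and $q_A=\Gamma'_{\sigma^2}(\lambda)=1-\sigma^2/t_c>0$. For $\omega>\lambda$, Fact 2 with $K=(\omega-M^*)^{-1}$ gives $\lambda_1(A)\le\Gamma_{\sigma^2}(\omega)+o(1)$.

Apply the same bound to $M^*-(\lambda_1-\lambda_2)u_1u_1^\top$, with $\omega$ slightly below $\lambda$. Interlacing gives $\lambda_2(A)\le\lambda_A-\gamma'+o(1)$, where $\gamma'>0$ depends only on the model parameters. By Fact 1 and Lemma 2, the limiting spectral measure of $u_1$ under $A$ has mass $q_A$ at $\lambda_A$. Hence the leading eigenvector $v$ of $A$ satisfies

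$$
\lambda_1(A)\to\lambda_A,\qquad\langle v,u_1\rangle^2\to q_A .
$$

Now apply Proposition 1 and Lemma 2 with $(\mu_{\sigma^2},\lambda_A,r_{11})$ in place of $(\mu,\lambda,t)$. Since $G_{\sigma^2}\circ\Gamma_{\sigma^2}=G_0$ near $\lambda$, the atom lies at $\Gamma_t(\lambda)$ and has mass

$$
q'=1+r_{11}G'_{\sigma^2}(\lambda_A)=(1-t/t_c)/q_A .
$$

Thus $\|\Pi v\|^2\to q'$ and $u_1^\top\Pi v-q'\langle u_1,v\rangle\to0$. Therefore

$$
\Big\langle u_1,\frac{\Pi v}{\|\Pi v\|}\Big\rangle^2\to q'q_A=1-t/t_c. \tag{5}
$$

**Finding $\Pi v$.** We have not shown that $\Pi$ has rank one, so we use the extra masks to locate $\Pi v$ in its range. We claim that, for fixed $\ell$,

$$
\|\Pi\big(C_1\cdots C_\ell-(A+bI)^\ell\big)\Pi\|\to0. \tag{6}
$$

Write $C_j=A+bI+H_j$, where $H_j$ is the entrywise product of $A$ with the $j$th centered mask. Fact 2 gives $\|C_j\|=O(1)$. The matrix in (6) is the sum over $j$ of $UH_jV$, where $U=\Pi(A+bI)^{j-1}$ and $V=C_{j+1}\cdots C_\ell\Pi$. Given $A$, these are independent of $H_j$.

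The variances in each row of $H_j$ have bounded sum. Hence $\|\mathbb E[H_jKH_j]\|\le C\max_iK_{ii}$ for positive semidefinite $K$. By Fact 2, it suffices to show that the diagonals of $VV^\top$ and $U^\top U$ vanish uniformly.

Take a polynomial $f\ge\mathbf 1_{(z_0,\infty)}$ with $\int f\,d\mu_t$ arbitrarily small; a high even power of an affine function will do. Replacing $\Pi$ by $f(Z)$ increases both diagonals. The resulting matrices are combinations of elementary matrices with coefficients bounded in probability (Appendix F.4). By Lemma 3, their diagonal entries equal their normalized traces up to $o(1)$. These traces are at most $C\int f\,d\mu_t+o(1)$. This proves (6).

Finally, for some $c<1$ independent of $\ell$,

$$
(\lambda_A+b)^{-\ell}\,\Pi(A+bI)^\ell\Pi=\Pi vv^\top\Pi+O(c^\ell)+o(1)
$$

in spectral norm. Choose $\ell$ large and combine singular vector perturbation with (5) and (6). ∎

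## Appendix C. Proof of Theorem 2

Fix $\eta>0$ with $\max\operatorname{supp}\mu+2\sqrt\eta<\lambda$. Let $X=O\Lambda O^\top$, where $O$ is Haar orthogonal and $\Lambda$ is diagonal, with entries in $\operatorname{supp}\mu$ and limiting law $\mu$. Take the prior

$$
M^*=X+\sqrt\eta\,N'+\theta gg^\top,\qquad \theta=1/G_\eta(\lambda),
$$

where $N'$ is GOE, $g\sim\mathcal N(0,I/d)$, and $X,N',g$ are independent. The secular equation for a rank-one perturbation [25] gives

$$
\lambda_1(M^*)\to\lambda,\qquad \langle g,u_1\rangle^2\to-1/(\theta^2G_\eta'(\lambda))>0. \tag{7}
$$

Merge the two Gaussian matrices. With $\varsigma=\eta+\sigma^2$ and a GOE matrix, again called $N$, the data are

$$
\mathcal D=(\Omega,A_\Omega),\qquad A=R+\theta gg^\top,\qquad R=X+\sqrt\varsigma\,N .
$$

Put $\bar t=\varsigma+r(p,\varsigma)$ and $S=\varsigma^{-1/2}\,\mathbb E[N\mid\Omega,R_\Omega]$. The matrix $S$ vanishes outside $\Omega$ and is independent of $g$.

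**Proposition 2.** $\limsup\mathbb E\tau(S^2)\le\Phi(\bar t)$.

The proof is in Appendix F.5.

**An identity for the posterior.** Let $f_\Omega$ be the density of $R_\Omega$. The derivative of $\log f_\Omega$ at $R_\Omega$ in a symmetric direction $H$ is $-\frac d2\operatorname{tr}(SH)$. The posterior density of $g$ is proportional to

$$
e^{-d\|g\|^2/2}f_\Omega\big((A-\theta gg^\top)_\Omega\big).
$$

Its logarithmic gradient is $-d(g-\theta Sg)$. Since $f_\Omega$ and its gradient are bounded, integration by parts gives

$$
\mathbb E\big[(g-\theta Sg)g^\top\mid\mathcal D\big]=I/d. \tag{8}
$$

**Approximating $S$.** Let $Z^R$ and $Z^A$ be the outputs of Step 1 on $R$ and on $A$, using $\Omega$. By (3), the pair $(R,A)$ is almost surely regular. Its limiting traces are those of $(R,R)$, so $r_{11}=r_{12}=r_{22}$ in Proposition 1.

Put $t=\varsigma+r_{11}$, which can be made arbitrarily close to $\bar t$. We call a quantity *negligible* if it vanishes as $d\to\infty$ and then $t\to\bar t$.

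For a polynomial $f$, Proposition 1 and Fact 1 give

$$
\varsigma^{-1/2}\tau(Nf(Z^R))\to\operatorname{div}_{\mu_t}(f)=\int\zeta_tf\,d\mu_t .
$$

This extends to the bounded continuous function $\zeta=\zeta_{\bar t}$, for which the convergence also holds in expectation. Since $Z^R$ is a function of $(\Omega,R_\Omega)$, Proposition 2 yields

$$
\limsup\mathbb E\tau\big((S-\zeta(Z^R))^2\big)\le\Phi(\bar t)-2\int\zeta_t\zeta\,d\mu_t+\int\zeta^2d\mu_t .
$$

The right side vanishes as $t\to\bar t$. Because $g$ is independent of both matrices,

$$
\mathbb E\|Sg-\zeta(Z^R)g\|^2\ \text{ is negligible.} \tag{9}
$$

**Passing to a function of the data.** Write $G=G_{\bar t}$ and $\varphi(x)=|1-\theta G(x)|^2$. On the bulk, $1-\varphi$ is the preprocessing function found for complete data in [7, 8].

On $L^2(\mu_t)$, let $a$ be multiplication by $x$, and let $a_\theta=a+\theta\langle\cdot,1\rangle1$. Since all the $r_{ab}$ agree, Proposition 1 allows us to replace $Z^A$ by $Z^R+\theta gg^\top$ in any polynomial expression $g^\top Q(Z^R,Z^A)g$. By independence, $g^\top(Z^R)^kg\to\int x^kd\mu_t$. Therefore

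$$
g^\top Q(Z^R,Z^A)g\to\langle1,Q(a,a_\theta)1\rangle .
$$

Polynomial approximation then gives

$$
\|g-\theta\zeta(Z^R)g-\varphi(Z^A)g\|\to\|1-\theta\zeta-\varphi(a_\theta)1\|_{L^2(\mu_t)}. \tag{10}
$$

The right side is continuous in $t$, again by polynomial approximation. We show that it vanishes at $t=\bar t$.

At that value, the resolvent identity gives

$$
(z-a_\theta)^{-1}1=\frac{(z-x)^{-1}}{1-\theta G(z)} .
$$

So the spectral measure $\nu_\theta$ of $1$ under $a_\theta$ has Stieltjes transform $G/(1-\theta G)$. Stieltjes inversion gives $\varphi\,d\nu_\theta=d\mu_{\bar t}$ on $\{\varphi>0\}$. On $\{\varphi=0\}$, the function $G$ is real, so

$$
\mu_{\bar t}\{\varphi=0\}=0. \tag{11}
$$

Hence $\varphi\,d\nu_\theta=d\mu_{\bar t}$ everywhere, and the integral of $\varphi(a_\theta)1$ against $(z-a_\theta)^{-1}1$ is $G(z)$.

Fact 3 gives $\int\zeta(x)(z-x)^{-1}d\mu_{\bar t}=G(z)^2$. So the integral of $1-\theta\zeta$ against the same function is $(G-\theta G^2)/(1-\theta G)=G$. These test functions span a dense subspace, which proves the claim.

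Since $\zeta$ and $\varphi$ are bounded, (9) and (10) imply that

$$
\mathbb E\|g-\theta Sg-\varphi(Z^A)g\|^2\ \text{ is negligible.} \tag{12}
$$

**Bounding any estimator.** Fix $\epsilon>0$ and put $\psi=\varphi/(\varphi+\epsilon)$. The vectors

$$
w=\psi(Z^A)\tilde u,\qquad w'=(\varphi(Z^A)+\epsilon I)^{-1}\tilde u
$$

are bounded functions of the data, and $\langle w,g\rangle=\langle w',\varphi(Z^A)g\rangle$. Multiply (8) by $w'^\top$ on the left and by $w$ on the right, and use (12). It follows that $\mathbb E\langle w,g\rangle^2$ is negligible, uniformly over estimators.

The law of $(M^*,g)$ is orthogonally invariant, so $\mathbb E[gg^\top\mid M^*]$ commutes with the reflection $I-2u_1u_1^\top$. Also, $w$ and $g$ are independent given $M^*$. Thus

$$
\mathbb E\langle w,g\rangle^2\ge\mathbb E\big[\langle w,u_1\rangle^2\langle g,u_1\rangle^2\big].
$$

By (7), $\mathbb E\langle w,u_1\rangle^2$ is negligible as well. Now

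$$
|\langle\tilde u,u_1\rangle|\le|\langle w,u_1\rangle|+\|(I-\psi(Z^A))u_1\| .
$$

Apply (4) with $\mu_\eta$ in place of $\mu$. As $d\to\infty$ and then $t\to\bar t$, the square of the last term tends to $\int(1-\psi)^2d\varpi$. By Lemma 2, $\varpi$ is absolutely continuous with respect to $\mu_{\bar t}$, apart from one atom. That atom has mass $q(\eta)$, the value of $q_*$ for the law $\mu_\eta$. Letting $\epsilon\to0$ and using (11), we obtain

$$
\limsup_{d\to\infty}\ \sup_{\tilde u}\mathbb E\langle\tilde u,u_1\rangle^2\le\varpi\{\varphi=0\}\le q(\eta).
$$

**Removing $\eta$.** By continuity, $q(\eta)\to q_*$ as $\eta\to0$. Let $\eta=\eta_d\to0$ slowly enough that the bound is $q_*+o(1)$ and $\lambda_1(M^*)\to\lambda$. The limiting law is now $\mu$. By interlacing, $\lambda_2(M^*)$ and $\lambda_d(M^*)$ tend to the endpoints of $\operatorname{supp}\mu$.

On an event of probability tending to one, these limits hold with deterministic vanishing tolerances. By (3), we may also require on this event that

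$$
\|(M^*)^k-\tau((M^*)^k)I\|_{\max}\le C^kd^{-1/2}\log d\qquad\text{for all }k\le d .
$$

For each large $d$, choose a matrix in this event whose conditional expected squared correlation is at most the average over the event. The resulting sequence lies in $\mathcal C$ and satisfies the stated bound. ∎

## Appendix D. Proof of Theorem 3

Write $u=u_1$. Shifting $M^*$ by $o(1)I$, we may assume $\tau(M^*)=0$, so its diagonal is $O_\prec(d^{-1/2})$. Put

$$
\vartheta=d^{-1/2+\alpha/3},\qquad \beta=\lambda_1(M^*)+b,\qquad m_0=\lceil(\beta+2)^2\vartheta^{-2}\rceil .
$$

The assumption on $u$ gives $s\le d^{1-2\alpha}$ and $\vartheta\|u\|_1\le d^{-2\alpha/3}$. On $u^\perp$, the matrix $M^*+bI$ has norm at most $(1-c_0)\beta$ for a constant $c_0>0$.

Write $C_k=M^*+bI+E_k$. Apart from a diagonal term $O_\prec(d^{-1/2})$, $E_k$ is the sum of $\sigma N$ and $H_k=\xi^{(k)}\circ A$. The entries of $N$, and those of $H_k$ given $A$, are independent and centered, with sub-Gaussian norm $\prec d^{-1/2}$. A net argument and a union bound give, with probability $1-O(d^{-D})$ for every $D$,

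$$
\|(E_k)_{I,I'}\|\le d^{-\alpha/4}\qquad\text{for all }k\le L\text{ and }|I|,|I'|\le2m_0. \tag{13}
$$

The vector $x_0$ has at most $m_0$ nonzero entries. By (13), so does every $x_k$: on any $m_0$ coordinates, $C_kx_{k-1}$ has norm at most $\beta+1<\vartheta\sqrt{m_0}$.

**An oracle sequence.** Let $P_J$ project onto the coordinates in $J$. Set $y_0=u$ and $y_k=\beta^{-1}P_JC_ky_{k-1}$. By (13), $\|y_k-u\|=o(1)$ uniformly in $k\le L$. We claim that there are scalars $c_k=1+o(1)$ with

$$
\|\beta^{-1}C_ky_{k-1}-c_ku\|_\infty\prec d^{-1/2}. \tag{14}
$$

Put $\bar C=\beta^{-1}(M^*+bI+\sigma N)$ and $\bar y_k=(P_J\bar C)^ku$. Telescoping gives

$$
\beta^{-1}C_ky_{k-1}-\bar C\bar y_{k-1}=\sum_{j\le k}(\bar CP_J)^{k-j}(\beta^{-1}C_j-\bar C)y_{j-1}.
$$

The powers $(\bar CP_J)^{k-j}$ have bounded norm. Given $N$ and the earlier masks, each coordinate of $(\bar CP_J)^{k-j}H_jy_{j-1}$ is centered and sub-Gaussian at scale $\prec d^{-1/2}$. So the sum is $O_\prec(d^{-1/2})$ entrywise.

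Next, let $x\perp u$ be a deterministic unit vector supported on $J$. Expand $x^\top\bar y_k$ in powers of $N_{J,J}$, whose norm is $\prec\sqrt{s/d}\le d^{-\alpha}$.

- The term without $N_{J,J}$ is zero.
- The terms with more than $1/\alpha$ factors of $N_{J,J}$ sum to $O_\prec(d^{-1/2})$.
- There are polylogarithmically many other terms. To each we apply Fact 1 with the Wigner matrix $\sqrt{d/s}\,N_{J,J}$. The main term has the form $x^\top f(M^*_{J,J})u=0$, and the error is $\prec\sqrt{s/d}\,s^{-1/2}$. When $s\le d^\epsilon$, the norm bound already gives this up to a factor $d^{\epsilon/2}$.

Thus $x^\top\bar y_k\prec d^{-1/2}$. This proves (14) on $J$, with $c_k=\langle u,\bar y_k\rangle$. For $i\notin J$, the row $M^*_{i,J}$ is orthogonal to $u_J$, and $N_{i,J}$ is independent of $\bar y_{k-1}$. This proves (14) off $J$.

**Contraction to the oracle.** Since $|\mathcal T(x)-x|\le\vartheta$, Theorem 1 gives $|\langle x_0,u\rangle|\ge c>0$. Choose the sign of $u$ to make this inner product positive.

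We show inductively that $x_k=a_k(y_k+w_k)$, where $w_k\perp u$, $\|w_k\|\le\|w_0\|$, and $a_k$ lies between two positive constants. By (14) and the choice of thresholds,

$$
\mathcal T(a_kC_{k+1}y_k)=a_k\beta y_{k+1}.
$$

Define $e$ by $\mathcal T(C_{k+1}x_k)=a_k\beta(y_{k+1}+e)$. Both $e$ and $w_k$ have at most $2m_0$ nonzero entries, and $\mathcal T$ is $(1+o(1))$-Lipschitz. The spectral gap and (13) give

$$
\|e\|\le(1-c_0/2)\|w_k\|,\qquad |\langle u,e\rangle|\le C\big(\vartheta\|u\|_1+d^{-\alpha/4}\big)=o(1).
$$

Put $\chi=\langle u,e\rangle/\langle u,y_{k+1}\rangle$, which is $o(1)$ and at most $2\|e\|$ in absolute value. Then

$$
w_{k+1}=(1+\chi)^{-1}(I-uu^\top)(e-\chi y_{k+1}).
$$

Since $\|y_{k+1}-u\|=o(1)$, we get $\|w_{k+1}\|\le(1-c_0/3)\|w_k\|$. The scalar $a_{k+1}=1/\|y_{k+1}+w_{k+1}\|$ stays in a fixed compact subset of $(0,\infty)$. This completes the induction.

Hence $\|w_{L-1}\|\le d^{-10}$. By (14), the entries of $C_Lx_{L-1}$ exceed $\vartheta$ in absolute value exactly on $J$. ∎

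## Appendix E. Proofs of Corollaries 1 and 2

For Corollary 1, apply (4) with $T=1$, which gives $t=t_1$. The largest atom of $\varpi_{t_1}$ has mass $(1-t_1/t_c)_+$, and weak convergence gives the first claim.

Fact 3 gives $(t_1-\sigma^2)\Phi(t_1)\ge(t_1-\sigma^2)/(t_1+\operatorname{Var}\mu)=1-p$. Equality holds exactly when $\mu_{t_1}$ is semicircular. Free cumulants add under free convolution, so this happens exactly when $\mu$ is semicircular or a point mass. Lemma 1 gives the second claim.

For Corollary 2, we use two facts about the free entropy $\chi$ from [23]: $\frac d{dt}\chi(\mu_t)=\Phi(t)/2$, and the free entropy dimension of $\mu$ is $1-a(\mu)$. By Lemma 1, $t\Phi(t)$ has a limit as $t\downarrow0$. These facts identify it as

$$
\lim_{t\downarrow0}t\Phi(t)=\lim_{t\downarrow0}\frac{2\chi(\mu_t)}{\log t}=a(\mu).
$$

Both claims now follow from (1), (2) and strict monotonicity. ∎

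## Appendix F. Other Proofs

### F.1 Proofs of Lemmas 1 and 2

*Lemma 1.* Continuity and the limit at infinity follow from Fact 3. Let $x_t(y)$ be the $y$-quantile of $\mu_t$. Then

$$
t\Phi(t)=\frac{4\pi^2}3\int_0^1t\,\rho_t(x_t(y))^2\,dy .
$$

The integrand is continuous in $t$, because $\rho_t$ vanishes wherever the quantile is not unique.

Suppose $\rho_t(x)>0$, and put $\omega=\omega_t(x)$ and $c=t\int(\omega-x')^{-2}\mu(dx')$. The argument of $(\omega-x')^{-2}$ is injective in $x'$, and $\mu$ is not a point mass. Fact 3 therefore gives $|c|<1$. So $G_t$ is smooth near $(x,t)$, and $\omega_t'(x)=1/(1-c)$.

Differentiating $G_t(z)=G_0(z-tG_t(z))$ gives $\partial_tG_t=-G_tG_t'$. Integrating in $z$ and taking imaginary parts shows that the distribution function of $\mu_t$ has time derivative $-\rho_t\operatorname{Re}G_t$. Hence the quantile moves with velocity $\operatorname{Re}G_t$, and along it

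$$
\frac d{dt}\big(t\rho_t^2\big)=\rho_t^2(1-2t\operatorname{Re}G_t')=\rho_t^2(2\operatorname{Re}\omega_t'-1)=\rho_t^2\,\frac{1-|c|^2}{|1-c|^2}>0 .
$$

The integrand is thus nondecreasing, and strictly increasing wherever it is positive. At each $t$ it is positive for almost every $y$. ∎

*Lemma 2.* The pairing rule gives

$$
\mathcal E[(z-a-\sqrt t\,\mathfrak s)^{-1}]=(z-tG_t(z)-a)^{-1}
$$

as power series in $1/z$ with coefficients polynomial in $a$. Substituting $\lambda$ for $a$ proves the first claim.

Wherever $\omega_t(x)\ne\lambda$, Stieltjes inversion gives the density $t\rho_t(x)/|\omega_t(x)-\lambda|^2$. By Fact 3, $\omega_t(x)=\lambda$ has a solution only if $t\le t_c$, and that solution is $x=\Gamma_t(\lambda)$. The mass there is

$$
\lim_{z\to x}\frac{z-x}{\omega_t(z)-\lambda}=\Gamma_t'(\lambda)=1-t/t_c .
$$

If $t<t_c$, the range of $\omega_t$ contains $[\lambda-\epsilon,\infty)$ for some $\epsilon>0$, and $\Gamma_t$ is increasing there. So $\rho_t$ vanishes on $[\Gamma_t(\lambda-\epsilon),\infty)$. ∎

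### F.2 Proof of Lemma 3

Expand $x^\top Xy$ as a sum over index strings $i_0,\dots,i_k$. Each summand is $x_{i_0}y_{i_k}$, times entries of $I,A_1,A_2$ along consecutive indices, times a product of mask entries.

The expectation of the mask product depends only on which indices are equal. By inclusion–exclusion, $\mathbb E\,x^\top Xy$ is a fixed linear combination of *chains*

$$
\sum (x^\top P_0)_{v_1}(P_1)_{v_1v_2}\cdots(P_{m-1})_{v_{m-1}v_m}(P_my)_{v_m}.
$$

Here the $P_l$ are polynomials in $A_1,A_2$. The same summation variable may occur in several positions, and different variables range freely over $[d]$.

Likewise, the variance is a combination of sums over two chains with shared variables. Two mask products are independent unless their index strings share two distinct values. For each contributing equality pattern, select two such shared variables $v,v'$. Keep the constraint $v\ne v'$, and remove all other inequalities by inclusion–exclusion.

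Apply the following reductions for as long as possible.

1. If a variable occurs only once in total, sum over it. This multiplies the two adjacent matrices.
2. If an inner matrix $P_l$ has not been centered, write it as $\tau(P_l)I+(P_l-\tau(P_l)I)$. In the first term, identify the adjacent variables and merge their two occurrences.

Each reduction lowers either the number of occurrences or, keeping that fixed, the number of uncentered matrices. So the process ends.

In the two-chain case, a term that identifies $v$ with $v'$ is zero. In every other term, both variables remain in both chains. In the one-chain case, the terms with no variables left sum to $x^\top P_Xy$, which defines $P_X$.

Consider any other final term, with $c\in\{1,2\}$ chains and $m$ occurrences in total. Each chain has at least two occurrences, and each of the $m-c$ inner factors is $\prec d^{-1/2}$. Suppose that a variable occurs $m_v\ge2$ times and indexes $l_v\le m_v$ of the end vectors. These vectors have bounded Euclidean norm, so summing over the variable costs at most

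$$
Cd^{(1-l_v/2)_+}\le Cd^{(m_v-l_v)/2}.
$$

There are $2c$ end vectors. The term is therefore $\prec d^{(m-2c)/2}d^{-(m-c)/2}=d^{-c/2}$.

We have shown that the bias is $\prec d^{-1/2}$ and the variance is $\prec d^{-1}$. Since $x^\top Xy$ is a polynomial of bounded degree in Bernoulli variables of fixed rates, hypercontractivity gives the stated tail bound. Taking coordinate vectors gives the last assertion. ∎

### F.3 Dependence of an entry on its own observation

Fix one mask. For an unordered off-diagonal pair $e$, any function $F$ of the mask can be written as $F=\mathbb E_eF+\xi_eD_eF$. Here $\mathbb E_e$ averages over $\delta_e$, and $D_eF=p(F^{e,1}-F^{e,0})$, where the superscripts fix the value of $\delta_e$. We have

$$
\mathbb E[\xi_eF]=\kappa\,\mathbb ED_eF,\qquad D_e(FF')=F^{e,1}D_eF'+(D_eF)F'^{\,e,0}.
$$

Fixing one coordinate preserves $\prec$ bounds and increases second moments by at most a constant factor. For polynomials of bounded degree, expansion in the orthogonal monomials $\prod\xi_e$ gives

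$$
\sum_e\mathbb E(D_eF)^2\le C\,\mathbb EF^2,\qquad
\mathbb E\Big|\sum_e\xi_ea_e\Big|\le C\Big(\sum_e\mathbb Ea_e^2\Big)^{1/2}+C\sum_e\mathbb E|D_ea_e|. \tag{15}
$$

For the second bound, write $\xi_ea_e=\xi_e\mathbb E_ea_e+\xi_e^2D_ea_e$. Each monomial of $\sum_e\xi_e\mathbb E_ea_e$ arises from boundedly many $e$.

Entries of walk matrices are at most $d^C$ deterministically, so $\prec$ bounds may be used inside expectations. Call a symmetric walk matrix $B$ *fair* if $\sum_e\mathbb E(D_eB_e)^2=O(d^{1-c})$ for some $c>0$.

**Lemma 4.** *Let $B_1,B_2$ be fair and $W_a=\xi\circ B_a$. For a word $Q$ in $A_1,A_2,W_1,W_2$, put*

$$
c_a(Q)=\sum_{Q=UW_aV}\mathbb E\tau(U)\,\mathbb E\tau(V),
$$

*and extend linearly. Then, for some $c>0$,*

$$
\sum_{i\ne j}\mathbb E\Big(D_{ij}Q_{ij}-\sum_ac_a(Q)(B_a)_{ij}\Big)^2=O(d^{1-c}).
$$

*Proof.* Let $e=\{i,j\}$ and $\Upsilon=\sum_{a}\sum_f\mathbb E(D_f(B_a)_f)^2$. The product rule gives

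$$
D_eQ=\sum_a\sum_{Q=UW_aV}U^{e,1}(D_eW_a)V^{e,0}.
$$

Fix one summand, and write $U'=U^{e,1}$, $V'=V^{e,0}$ and $B=B_a$. By Lemma 3, the entries of $D_eW_a$ at $e$ contribute

$$
(U'_{ii}V'_{jj}+U'_{ij}V'_{ij})\,D_e(\xi_eB_e)=\mathbb E\tau(U)\,\mathbb E\tau(V)\,B_e+O_\prec\big(d^{-1}+|D_eB_e|\big)
$$

to the $(i,j)$ entry. The other entries contribute

$$
\Theta_{ij}=\sum_{k\ne l,\ \{k,l\}\ne e}\xi_{kl}\,L_{kl}\,D_eB_{kl},\qquad L_{kl}=U'_{ik}V'_{lj}.
$$

In this sum $|L_{kl}|\prec d^{-1/2}$. With sums over all admissible $i,j,k,l$, Lemma 3 and the first bound in (15) give

$$
\sum\mathbb EL_{kl}^2\prec d^2,\qquad\sum\mathbb E(D_eB_{kl})^2\prec d,\qquad\sum\mathbb E(D_eD_{kl}B_{kl})^2\le C\Upsilon .
$$

Also $\sum\mathbb E(D_{kl}L_{kl})^2\prec d$. Indeed, when the derivative falls on $U'$, the contribution is

$$
\prec\sum_{i,k,l}\mathbb E(D_{kl}U_{ik})^2\sum_j(\mathbf 1_{l=j}+d^{-1})\le C\sum_{i,k}\mathbb EU_{ik}^2\prec d,
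$$

and the case of $V'$ is symmetric.

The second bound in (15), the product rule and Cauchy–Schwarz now give

$$
\sum_{i\ne j}\mathbb E|\Theta_{ij}|\prec d\,(d^{-1}\cdot d)^{1/2}+(d^2\Upsilon)^{1/2}+(d\cdot d)^{1/2}.
$$

So the errors in the lemma have total expected absolute value $\prec d(1+\Upsilon^{1/2})$. By Lemma 3, each error is $\prec d^{-1/2}$. Their total expected square is therefore $\prec d^{1/2}(1+\Upsilon^{1/2})$, which proves the lemma. ∎

### F.4 Proof of Proposition 1

The diagonal of $A_a$ is $\tau(A_a)I+O_\prec(d^{-1/2})$ in spectral norm, and $\tau(A_a)\to0$. Removing it preserves regularity and all limits, so assume it is zero. For either input $A$, Step 1 then reads

$$
Z_{k+1}=A+\xi\circ B^{(k)},\qquad B^{(k)}=A-F_k .
$$

We first analyze the variant in which $h_k$ is computed from the *expected* eigenvalue distribution of $Z_k$. Its coefficients are deterministic, and the induction below shows that they converge. Thus all iterates are walk matrices.

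**Fair matrices produce free noise.** For fair $B_1,B_2$, Lemma 4 gives

$$
\mathbb E\tau(W_aQ)=\frac\kappa d\sum_{i\ne j}\mathbb ED_{ij}\big((B_a)_{ij}Q_{ij}\big)=\sum_br_{ab}\,c_b(Q)+o(1),
$$

where $r_{ab}=\frac\kappa d\sum_{i\ne j}\mathbb E(B_a)_{ij}(B_b)_{ij}$. By Lemma 3, these numbers converge if the coefficients of $B_1,B_2$ do.

Together with cyclicity of the trace, this recursion determines all limiting mixed traces. It is the recursion satisfied by a semicircular family of covariance $(r_{ab})$ that is free from $A_1,A_2$.

**The iterates are fair.** The matrix $B^{(0)}=A$ is fair. Suppose that $B^{(k-1)}$ is fair and that $W=Z_k-A$ has limiting variance $r_k>0$. If $A$ has law $\mu_\varsigma$, then $Z_k$ has law $\mu_t$ with $t=\varsigma+r_k$.

This law has a density, so its moment matrix is nonsingular. Hence $h_k$ converges, and its limit depends continuously on the moments. By Fact 3, the limit is $\zeta_{t,n}/\Phi_n(t)$. Here $\zeta_{t,n}$ is the projection of $\zeta_t$ in $L^2(\mu_t)$ onto polynomials of degree at most $n$, and $\Phi_n(t)=\int\zeta_{t,n}^2d\mu_t$.

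We have $B^{(k)}=h_k(A+W)-W$. The constraint on $h_k$ makes the coefficient $c_a$ of this polynomial equal to $1-1=0$. Lemma 4 shows that $B^{(k)}$ is fair.

The normalized trace of $B^{(k)}$ tends to zero, so its diagonal vanishes uniformly. Since $\tau(Wh_k(Z_k))\to r_k$, we obtain

$$
r_1=\kappa\operatorname{Var}\mu_\varsigma,\qquad r_{k+1}=\kappa\Big(\frac1{\Phi_n(\varsigma+r_k)}-r_k\Big).
$$

This is positive, because $\Phi_n\le\Phi$ and $r\Phi(\varsigma+r)<1$ by Lemma 1. The induction therefore continues.

**Parts (b) and (c).** Put $\Psi(r)=\kappa(1/\Phi(\varsigma+r)-r)$. By Fact 3, $\Psi$ is nondecreasing and at most $r_1$. By Lemma 1, $\Psi(r)<r$ exactly when $r>r(p,\varsigma)$. Its iterates from $r_1$ therefore converge to $r(p,\varsigma)$. By Dini's theorem, $\Phi_n\to\Phi$ locally uniformly. This proves (b).

For $B=B^{(T-1)}$, fairness gives $d^{-1}\sum_{i\ne j}\mathbb E\,\xi_{ij}B_{ij}^2\to0$. The sum is the normalized trace of a walk matrix, so it concentrates. Since $1-\delta_{ij}=1-p-p\xi_{ij}$, part (c) follows.

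**From traces to individual vectors.** By Lemma 3 and a singular value decomposition of $K$,

$$
\operatorname{tr}(KQ)=\operatorname{tr}\big(KP_Q(A_1,A_2)\big)+o(1)
$$

for a polynomial $P_Q$ with limiting coefficients. Those coefficients, and the coefficients of $\mathcal EQ$, depend continuously on finitely many limiting traces of words in $A_1,A_2$.

The freeness proved above shows that $P_Q-\mathcal EQ$ is orthogonal to every word under the limiting trace. If the limiting pair satisfies no polynomial relation, then $P_Q=\mathcal EQ$ as polynomials.

In general, replace $A_a$ by $A_a+\sqrt\epsilon N_a$, with independent GOE matrices $N_a$. By Fact 1, almost every realization is regular. The new limiting pair satisfies no polynomial relation. Indeed, pair a polynomial of degree $k$ with a degree-$k$ Wick product of the two added semicircular elements. The result is $\epsilon^{k/2}$ times the corresponding top coefficient.

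So $P_Q=\mathcal EQ$ for every $\epsilon>0$, and by continuity also for $\epsilon=0$. This proves (a). Because the identity is between polynomials, it applies to eigenvectors outside the bulk as well.

**Empirical coefficients.** Every trace or bilinear form above is a polynomial in the coefficients of the $h_k$. By Lemma 3, the coefficients of that polynomial are bounded in probability. By induction, the empirical moments of $Z_k$, and hence the empirical $h_k$, have the same limits as in the variant. All conclusions carry over to Step 1. ∎

### F.5 Proof of Proposition 2

Identify symmetric matrices with vectors of length $\bar d=d(d+1)/2$, scaled so that a GOE matrix is a standard Gaussian vector. Let $\operatorname{Ent}$ denote differential entropy and $\mathsf h$ binary entropy. For $R=X+\sqrt\varsigma N$, define

$$
\mathsf H(p,\varsigma)=\frac2{\bar d}\,\mathbb E_\Omega\operatorname{Ent}(R_\Omega)-p\log(2\pi e).
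$$

De Bruijn's identity [27] gives $\partial_\varsigma\mathsf H=\frac d{d+1}\mathbb E\tau(S^2)$. This derivative is at most $1/\varsigma$. It is nonincreasing in $\varsigma$, because convolution decreases Fisher information.

**Complete data.** We first show that

$$
\mathsf H(1,t)-\mathsf H(1,\varsigma)\to\int_\varsigma^t\Phi. \tag{16}
$$

This is known from matrix denoising [26]; we include a proof that covers our prior.

Up to a positive factor, $\mathbb E[X\mid R]$ is the gradient of the convex, orthogonally invariant function

$$
R\mapsto\log\mathbb E_X\exp\Big(\frac d{2\varsigma}\operatorname{tr}RX\Big).
$$

It therefore shares the eigenvectors of $R$, and its eigenvalues are bounded and in the same order. Put $m(x)=x-\varsigma\zeta_\varsigma(x)$. For polynomials $f$, asymptotic freeness gives $\tau(Xf(R))\to\int mf\,d\mu_\varsigma$ in $L^1$. The same limit therefore holds for $\tau(\mathbb E[X\mid R]f(R))$.

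Pass to a subsequence on which these limits hold almost surely, and view the eigenvalues of $\mathbb E[X\mid R]$ as a monotone function of the quantile. Helly's theorem gives subsequential limits. Since $\mu_\varsigma$ has no atoms, the tests against polynomials identify every such limit as $m$ composed with the quantile function.

Hence $\tau((S-\zeta_\varsigma(R))^2)\to0$ when $p=1$. Uniform integrability gives $\mathbb E\tau(S^2)\to\Phi(\varsigma)$, and dominated convergence gives (16).

**An upper bound.** For a scalar $U$, a vector $V$ and an independent standard normal $g_0$, the conditional entropy power inequality [27] gives

$$
e^{2\operatorname{Ent}(U+\sqrt r g_0,\,V)}\ge e^{2\operatorname{Ent}(U,V)}+2\pi er\;e^{2\operatorname{Ent}(V)} .
$$

Applying it to each coordinate in turn, with an independent GOE matrix $N''$, yields

$$
e^{2\operatorname{Ent}(R+\sqrt rN'')}\ge\sum_{I\subseteq[\bar d]}e^{2\operatorname{Ent}(R_I)}(2\pi er)^{\bar d-|I|}.
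$$

Take logarithms and apply Jensen's inequality with the law of $\Omega$. For every $r>0$,

$$
\mathsf H(p,\varsigma)\le\mathsf H(1,\varsigma+r)-(1-p)\log r-\mathsf h(p). \tag{17}
$$

**A matching lower bound.** We integrate in $p$, as in the area theorem of coding theory [28]. Let $\operatorname{mmse}_i$ be the error in predicting coordinate $i$ from $(\Omega,R_{\Omega\setminus\{i\}})$. The Gaussian maximum entropy bound and Jensen's inequality give

$$
\partial_p\mathsf H=\frac1{\bar d}\sum_{i=1}^{\bar d}\Big(2\operatorname{Ent}(R_i\mid\Omega,R_{\Omega\setminus\{i\}})-\log2\pi e\Big)\le\log\Big(\frac1{\bar d}\sum_i\operatorname{mmse}_i\Big).
$$

The average on the right is bounded uniformly in $p$. Predict the missing off-diagonal entries by $F_{T-1}$ from Step 1, with its eigenvalues clipped at a large constant, and predict the diagonal by zero. Clipping leaves the limit in Proposition 1(c) unchanged and makes it hold in expectation. By parts (b) and (c), the average has upper limit at most $p\,r(p,\varsigma)/(1-p)$.

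Write $r=r(p,\varsigma)$. The reverse Fatou lemma gives

$$
\begin{aligned}
\limsup\big(\mathsf H(1,\varsigma)-\mathsf H(p,\varsigma)\big)
&\le\int_p^1\log\frac{p'\,r(p',\varsigma)}{1-p'}\,dp'\\
&=\mathsf h(p)+(1-p)\log r-\int_\varsigma^{\varsigma+r}\Phi .
\end{aligned}
$$

For the equality, substitute $1-p'=r'\Phi(\varsigma+r')$, which is continuous and strictly increasing in $r'$, and integrate by parts. Together with (16), this shows that (17) is an equality up to $o(1)$ at $r=r(p,\varsigma)$.

**Conclusion.** Take $0<\varsigma'<\varsigma$ and $r'=r(p,\varsigma')$. Use concavity, then (17) at $(\varsigma,r')$, the asymptotic equality at $(\varsigma',r')$, and (16):

$$
(\varsigma-\varsigma')\,\partial_\varsigma\mathsf H(p,\varsigma)\le\mathsf H(p,\varsigma)-\mathsf H(p,\varsigma')\le\int_{\varsigma'+r'}^{\varsigma+r'}\Phi+o(1).
$$

Let $d\to\infty$ and then $\varsigma'\uparrow\varsigma$. This gives $\limsup\mathbb E\tau(S^2)\le\Phi(\bar t)$. ∎
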